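# Wide Linear RNNs under μP: Saddle Avoidance and Global Convergence without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks are the simplest models in which a trained matrix is reused at every step. Whether gradient descent trains them to a global minimum has remained open when the matrix is dense, randomly initialized, and moves enough to learn features. We settle this question for wide networks with scalar input and output, trained on sequences of any fixed length $N$. Under the maximal-update parameterization (μP), the infinite-width gradient flow has excess loss $O(t^{-1/(5N)})$ for every target and every initialization scale. We use no noise or projection, and we do not assume that the trajectory is bounded. For almost every target, sufficiently wide finite networks converge at a width-independent exponential rate.

The proof builds on an idea from Loop-μP: a scalar evaluator on words in a shared matrix shows that finitely many updates cannot cancel its random initialization. We make this evaluator operator-valued. It then generates every solution of a linearization of training and forces all of them to grow at most polynomially, which is incompatible with lingering at positive loss.

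## 1 Introduction

A linear recurrent neural network (RNN) has impulse response $f_k=\langle v,W^ku\rangle$. Because all these numbers share one matrix, the square loss is nonconvex and has nonoptimal critical points. Hardt et al. (2018) identified the effectiveness of gradient descent on recurrent models as a major open problem, with the linear case as the necessary first step. They proved convergence of a projected method in a canonical parameterization.

However, networks are usually trained without projection, from dense random weights. To our knowledge, global convergence for general targets is known in that setting only in the kernel regime, where features barely move (Emami et al., 2021; L. Wang et al., 2022). We ask whether it also holds under μP, where the hidden states change by order one.

There are two obstacles. First, results that avoid saddles from almost every initial point do not apply to the infinite-width flow, which is a single deterministic trajectory. Second, the loss is not coercive, and trajectories can escape to infinity at positive loss.

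We overcome the first obstacle using the analysis of looped networks by S. Wang et al. (2026). They expand trained features in words in the shared initial matrix and its transpose, and show that the coefficients decay rapidly with word length. They can therefore evaluate features at an auxiliary complex number, which proves that features do not vanish after finitely many steps. We evaluate at an operator instead and obtain estimates over unbounded training time. For the second obstacle, we use a conservation law to control the linearization uniformly in the size of the weights.

## 2 Related Work

**Gradient descent on linear RNNs.** Hardt et al. (2018) project onto a convex set of characteristic polynomials. They impose conditions on the poles of the teacher, which overparameterization relaxes. Emami et al. (2021) and L. Wang et al. (2022) treat dense random matrices by linearizing at initialization. Cohen-Karlik et al. (2023) prove extrapolation for symmetric, balanced networks, assuming convergence to zero loss.

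**Feature learning in recurrent networks.** Proca et al. (2025) analyze networks aligned with the data. Bordelon et al. (2025) derive reduced dynamics for a continuous-time network learning one real pole, or one conjugate pair from a warm start. They report that the dynamics for several timescales are beyond their analytical tools. Vastola and Rajan (2026) add intrinsic noise to the one-pole analysis. Agazzi et al. (2023) prove optimality of fixed points in a different, mean-field scaling, in the spirit of Chizat and Bach (2018).

**Infinite-width limits under μP.** Chizat et al. (2024) prove global convergence for three-layer linear networks, which have no weight sharing. Chen et al. (2025) show that features of nonlinear feedforward networks stay linearly independent at each finite step. The Fock representation, weighted word norms and scalar evaluator that we start from are in Appendix G of S. Wang et al. (2026). That work fixes the training horizon and does not study convergence of the loss.

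## 3 Global Convergence with One Shared Matrix

### 3.1 Setup

**Model.** Let $\theta=(W,u,v)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^n$ and $N\ge2$. On scalar inputs $\psi_1,\dots,\psi_N$, the network computes $h_k=Wh_{k-1}+u\psi_k$ from $h_0=0$ and outputs $\langle v,h_k\rangle$. The outputs are linear in
$$f(\theta)=\big(\langle v,W^ku\rangle\big)_{0\le k<N}.$$
After subtracting its minimum over $f\in\mathbb R^N$, an empirical or population square loss takes the form
$$\mathcal L(\theta)=\tfrac12(f-y)^\top\Sigma(f-y).\tag{1}$$
We assume $\Sigma\succ0$, which means that the inputs determine the filter. The target $y\in\mathbb R^N$ is arbitrary. A residual recurrence with matrix $I+cW$, $c\neq0$, is also covered, since it changes $f$ by an invertible triangular map.

**Initialization and limits.** All initial entries are independent centered Gaussians. Their variances in $W,u,v$ are $\sigma_W^2/n,\sigma_u^2/n,\sigma_v^2/n$, with arbitrary fixed positive scales. We hold $N,\Sigma,y$ fixed as $n\to\infty$.

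**Training.** Let $\theta^n_t$ solve $\dot\theta=-\nabla\mathcal L(\theta)$. In the variables $\sqrt n\,u$, $W$ and $v/\sqrt n$, this is μP with learning rates $n$, $1$ and $1/n$. For each $t$, the loss converges in probability to that of a deterministic flow $\theta_t^\infty$ (Lemma 1).

### 3.2 Main results

The constants below depend on $N,\Sigma,y$ and the initialization scales, but not on $n$ or $t$.

**Theorem 1 (Every target).** There is a constant $C$ such that
$$\mathcal L(\theta^\infty_t)\le C\,t^{-1/(5N)}\qquad(t\ge1).$$
Consequently, for every $\varepsilon>0$ there are a step size and a number of steps, both independent of $n$, with which gradient descent reaches $\mathcal L\le\varepsilon$ with probability tending to one.

**Theorem 2 (Almost every target).** Suppose that $\det(y_{i+j})_{0\le i,j\le k}\ne0$ whenever $0\le2k<N$. There are $C,c>0$ such that, with probability tending to one, $\theta^n_t$ converges and
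$$\mathcal L(\theta^n_t)\le Ce^{-ct}\qquad\text{for all }t\ge0.$$

The determinant condition excludes a null set of targets. For an empirical loss, it holds almost surely if the labels have a joint density given the inputs.

Escape to infinity does occur from some initial points. Take $n=1$, $N=2$, $\Sigma=I$, $y=(1,1)$, and start from $u=-v=10^{-1/2}$ and $W=-10$. The relation $u=-v$ is preserved, so the loss stays in $[0.5,0.605]$. No critical point with $u=-v$ has such a loss, so the trajectory is unbounded. Padding with zeros gives an example at every width.

### 3.3 Extension to general weight sharing

A *weight-shared linear network* has finitely many matrices $W_j$, input vectors $u_i$ and readout vectors $v_o$. All are initialized and trained as above, each with its own positive scale. Its outputs are
$$f_\pi=\langle v_o,W_{j_1}\cdots W_{j_k}u_i\rangle,\qquad \pi=(o;j_1,\dots,j_k;i),\quad 0\le k<N,$$
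and its loss is (1) with $\Sigma\succeq0$. This includes looped stacks, RNNs with several inputs and outputs, and weighted automata.

**Theorem 3 (Saddle avoidance).** For every weight-shared linear network, if $\theta^\infty_t$ stays bounded in operator and vector norms, then $\mathcal L(\theta^\infty_t)=O(t^{-1/2}\log^2t)$. In particular, $\theta_t^\infty$ never converges to a nonoptimal point.

**Theory roadmap.** We weakly couple the network to an untrained copy of its hidden space, called the *probe*, and linearize training in the coupling. The generator of this linear system is self-adjoint, and the top of its spectrum is at least $c\sqrt{\mathcal L}$. If the generator stayed nearly constant at positive loss, some solution would grow exponentially. Appendix C shows that all solutions grow polynomially and deduces Theorem 3. Appendix D shows that the RNN generator is nearly constant on suitable long windows, even if the weights diverge, and proves Theorems 1 and 2.

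## 4 Conclusion

Plain gradient flow trains a wide, dense linear RNN to arbitrarily small excess loss in the feature-learning regime. Randomness is needed only at initialization. Up to negligible tails, the trained features are polynomials in the initial matrix and its transpose whose degree grows polynomially with time. This rules out the exponential sensitivity that a long stay near a saddle would produce.

---

**Guide to the appendix.** Appendix A states the limitations, and Appendix B collects the tools. Appendix C treats all weight-shared linear networks. Appendix D specializes to the RNN.

## A Limitations

The sequence length is fixed, and we make no claim about longer sequences or infinite-horizon losses. We do not quantify the required width or the dependence of the constants on $N$. The exponent in Theorem 1 is not optimized. Noiseless teachers of order less than $N/2$ are covered by Theorem 1 but not by Theorem 2. We remove the boundedness assumption of Theorem 3 only for the model of Section 3.1.

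## B Notation and Mathematical Tools

We write $|h|$ for a Hilbert norm, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for operator and Hilbert–Schmidt norms, and $hk^*$ for the map $x\mapsto\langle k,x\rangle h$. Parameter differences and gradients carry the Hilbert norm that uses $\|\cdot\|_{\rm HS}$ on matrices. Constants $C,c>0$ may change between lines.

For a polynomial $p$, we let $|p|$ be the sum of the norms of its coefficients, using the operator norm for operator coefficients. We use the same $\ell^1$ norm for $f$ and for the residual $r=\Sigma(f-y)$. For polynomials of bounded degree, with $p$ scalar and $d$ valued in a normed space,
$$|p|\,|d|\le C|pd|.\tag{B1}$$
For scalar $d$ this follows by compactness. In general, apply a norming functional of the largest coefficient of $d$.

Let $g$ be the norm of $\nabla\mathcal L$. We have $|r|^2\asymp\mathcal L$ and $\dot{\mathcal L}=-g^2$, so
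$$\|\theta_t-\theta_0\|\le\sqrt{t\,\mathcal L(\theta_0)}.\tag{B2}$$
The gradient is Lipschitz on bounded sets, so the flow exists for all time. By pigeonhole and Cauchy–Schwarz, for $0<\tau\le t$ there is an interval $I\subset[t,2t]$ of length $\tau$ with
$$\int_Ig^2\,ds\le C\tau/t,\qquad\sup_{s,s'\in I}\|\theta_s-\theta_{s'}\|\le C\tau t^{-1/2}.\tag{B3}$$

**Fock space.** A letter is a pair $\gamma=(j,\pm)$, and $\bar\gamma$ has the opposite sign. Let $\mathcal F$ be the real Hilbert space with orthonormal basis $e_w$ indexed by finite words. Set
$$\mathsf L_\gamma e_w=e_{\gamma w},\qquad\mathsf C_\gamma=\mathsf L_\gamma+\mathsf L_{\bar\gamma}^*,\qquad\omega_j=\sigma_j\mathsf C_{(j,+)},$$
where $\sigma_j$ is the scale of $W_j$. Note that $\mathsf C_\gamma^*=\mathsf C_{\bar\gamma}$.

Let $\mathcal H$ be the direct sum of one copy of $\mathcal F$ for each input or readout vector $\iota$, with basis $e_{w,\iota}$. Let $\Pi_m$ project onto words of length $m$. The flow $\theta^\infty_t$ is gradient flow on $\mathcal H$, with vector $\iota$ started at $\sigma_\iota e_{\varnothing,\iota}$ and $W_j$ started at $\omega_j$ on each copy. The updates $K_j=W_j(t)-W_j(0)$ are Hilbert–Schmidt.

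We use the following consequence of asymptotic freeness (Voiculescu, 1991), proved for real Gaussian matrices in Appendix G of S. Wang et al. (2026). If $A$ is a fixed product of initial matrices and their transposes, and $h,h'$ are initial vectors, then $\langle h,Ah'\rangle$ converges in probability to the corresponding inner product in $\mathcal H$.

Let $\mathcal A_n$ be the event that every initial matrix and vector has norm at most three times its scale. Standard Gaussian bounds give $\mathbb P(\mathcal A_n)\to1$.

**Lemma 1 (Width limit).** For each $t$, $\mathcal L(\theta_t^n)\to\mathcal L(\theta_t^\infty)$ in probability. On $\mathcal A_n$, for $m\ge m_0(t)$, the loss after $m$ gradient steps of size $t/m$ is within $C_t/m$ of $\mathcal L(\theta^n_t)$.

**Proof.** On sets bounded in operator and vector norms, the gradient is bounded and Lipschitz with dimension-free constants. By (B2), the usual Euler estimate gives the second statement, including for $n=\infty$. For fixed $m$, the loss after $m$ steps is a fixed polynomial in finitely many inner products $\langle h,Ah'\rangle$, so it converges. Let $n\to\infty$ and then $m\to\infty$. ∎

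For $w=\gamma_1\cdots\gamma_k$, define the Wick operator
$$\mathsf V(w)=\sum_{i=0}^k\mathsf L_{\gamma_1}\cdots\mathsf L_{\gamma_i}\mathsf L^*_{\bar\gamma_{i+1}}\cdots\mathsf L^*_{\bar\gamma_k}.$$
Since $\mathsf L_\gamma^*\mathsf L_{\gamma'}=\mathbf 1_{\gamma=\gamma'}I$,
$$\mathsf C_\gamma\mathsf V(w)=\mathsf V(\gamma w)+\mathbf 1_{w=\bar\gamma w'}\mathsf V(w'),\qquad\mathsf C_\gamma e_w=e_{\gamma w}+\mathbf 1_{w=\bar\gamma w'}e_{w'}.\tag{B4}$$
The last terms are present only if $w$ begins with $\bar\gamma$, and $w'$ is then the rest of $w$. We also need the Fock-space form of Haagerup's inequality (Haagerup, 1979; Bożejko, 1999):
$$\Big\|\sum_{|w|=k}h_w\mathsf V(w)\Big\|\le(k+1)\Big(\sum_wh_w^2\Big)^{1/2}.\tag{B5}$$
Indeed, for each $i$, the terms with $i$ creations act on the first $k-i$ letters by a matrix whose entries are the $h_w$, and act as the identity on the remaining letters.

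## C Proofs for General Weight-Shared Networks

Throughout this appendix, $\theta_t=\theta_t^\infty$. A *forward vector* is a product of fewer than $N$ matrices $W_j$ applied to an input vector. A *backward vector* is such a product of adjoints applied to a readout vector. The gradients in $u_i$ and $v_o$ are linear combinations of these vectors. The gradient in $W_j$ is a linear combination of maps $(\text{backward})(\text{forward})^*$. All coefficients are entries of $r$.

### C.1 Probe dynamics

Let $\xi=(\alpha,\beta)$, where $\alpha=(a_i,Q_j)_{i,j}$ and $\beta=(b_o,P_j)_{o,j}$. Here $a_i,b_o\in\mathcal F$, and $P_j,Q_j:\mathcal H\to\mathcal F$ are Hilbert–Schmidt. Define $\theta^\epsilon$ on $\mathcal H\oplus\mathcal F$ by
$$W_j^\epsilon=\begin{pmatrix}W_j&\epsilon P_j^*\\\epsilon Q_j&\omega_j\end{pmatrix},\qquad u_i^\epsilon=(u_i,\epsilon a_i),\qquad v_o^\epsilon=(v_o,\epsilon b_o).$$
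In the expansion of $f(\theta^\epsilon)$, each visit to the probe enters through $\alpha$ and leaves through $\beta$. With $r=r(\theta)$ held fixed, we therefore have
$$\langle r,f(\theta^\epsilon)\rangle=\langle r,f(\theta)\rangle+\epsilon^2\langle\beta,M\alpha\rangle+O(\epsilon^4)\tag{C1}$$
for a bounded operator $M=M(\theta)$ that is polynomial in $\theta$. Write $M_t=M(\theta_t)$. The *probe dynamics* are
$$\dot\xi=H_t\xi,\qquad H_t=-\begin{pmatrix}0&M_t^*\\M_t&0\end{pmatrix}.\tag{C2}$$

Take $a_i=e_\varnothing$ for one $i$ and all other components of $\alpha$ zero. The $b_o$-component of $M\alpha$ is then $\sum r_\pi\,\omega_{j_1}\cdots\omega_{j_k}e_\varnothing$, summed over paths from $i$ to $o$. The vectors $\omega_{j_1}\cdots\omega_{j_k}e_\varnothing$ are nonzero multiples of distinct basis vectors. Hence
$$\|M\|\ge c|r|.\tag{C3}$$

We first bound the length of the words that training can generate.

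**Lemma 2 (Word length).** Let $X$ be a forward or backward vector, one of $K_j,K_j^*$, or the time derivative of $u_i,v_o,K_j$ or $K_j^*$. At time $t$, the Hilbert or Hilbert–Schmidt norm of $\Pi_mX$ is at most $2^{-m}\exp(C(1+t)^{N+1})$.

**Proof.** Let $Z$ multiply words of length $k$ by $2^{\min(k,m)}$, and set
$$Y=\sum_i|Zu_i|+\sum_o|Zv_o|+\sum_j\big(\|ZK_j\|_{\rm HS}+\|ZK_j^*\|_{\rm HS}\big).$$
Since $\|Z\mathsf C_\gamma Z^{-1}\|\le3$, both $|ZW_jh|$ and $|ZW_j^*h|$ are at most $3\sigma_j|Zh|+Y|h|$. By (B2), every forward or backward vector satisfies $|h|\le C(1+t)^{N/2}$. Iterating gives $|Zh|\le C(1+t)^{N/2}Y$.

Because $r$ is bounded, the form of the gradient gives
$$Y(t)\le Y(0)+C\int_0^t(1+s)^NY(s)\,ds.$$
Neither $Y(0)$ nor $C$ depends on $m$. Grönwall's inequality and $\Pi_m=2^{-m}\Pi_mZ$ finish the proof. ∎

Let $\mathcal E\subset\mathcal H$ be the space with norm $\sum_m(m+1)^2|\Pi_mh|$. Each $\mathsf C_\gamma$ is bounded on $\mathcal E$. By Lemma 2, $\mathcal E$ contains all forward and backward vectors.

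**Lemma 3 (Operator-valued evaluator).** For every $\xi$, there is a bounded linear map $\Phi:\mathcal E\to\mathcal F$ with $\|\Phi\Pi_m\|\le C(m+1)^2|\xi|$ such that
$$\Phi u_i=a_i,\quad\Phi v_o=b_o,\quad\Phi W_j=\omega_j\Phi+Q_j,\quad\Phi W_j^*=\omega_j^*\Phi+P_j\tag{C4}$$
at $\theta=\theta_0$.

**Proof.** Put $R_{(j,+)}=Q_j/\sigma_j$ and $R_{(j,-)}=P_j/\sigma_j$. Let $c_\iota$ be $a_i/\sigma_\iota$ or $b_o/\sigma_\iota$, according to the vector that $\iota$ indexes. Define
$$\Phi e_{w,\iota}=\mathsf V(w)c_\iota+\sum_{w=w_1\gamma w_2}\mathsf V(w_1)R_\gamma e_{w_2,\iota}.$$
In $\Phi e_{\gamma w,\iota}$, the splitting with empty prefix contributes $R_\gamma e_{w,\iota}$. Applying (B4) to all other terms gives
$$\Phi e_{\gamma w,\iota}=R_\gamma e_{w,\iota}+\mathsf C_\gamma\Phi e_{w,\iota}-\mathbf 1_{w=\bar\gamma w'}\Phi e_{w',\iota}.$$
Thus $\Phi\mathsf C_\gamma=\mathsf C_\gamma\Phi+R_\gamma$, which proves (C4) on finite combinations of words.

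Let $h=\Pi_mh$. By (B5), the terms of $\Phi h$ containing $c_\iota$ have total norm at most $C(m+1)|h||\xi|$. The terms with $|w_1|=k$ have total norm at most
$$(k+1)\sum_{\gamma,w_2,\iota}\Big(\sum_{|w_1|=k}h_{w_1\gamma w_2,\iota}^2\Big)^{1/2}|R_\gamma e_{w_2,\iota}|\le(k+1)|h|\Big(\sum_\gamma\|R_\gamma\|_{\rm HS}^2\Big)^{1/2}.$$
Summing over $k<m$ proves the bound. The identities extend to $\mathcal E$ by continuity. ∎

**Proposition 4 (Polynomial growth).** Every solution of (C2) satisfies
$$|\xi_t|\le C(1+t)^{3N+4}(1+s)^{3N+4}|\xi_s|\qquad(s,t\ge0).$$

**Proof.** Given $\xi_0$, take $\Phi$ from Lemma 3 and define
$$a_i(t)=\Phi u_i(t),\quad b_o(t)=\Phi v_o(t),\quad Q_j(t)=Q_j(0)+\Phi K_j(t),\quad P_j(t)=P_j(0)+\Phi K_j(t)^*.$$
By Lemmas 2 and 3, the series over word length converge, together with their time derivatives, uniformly on bounded time intervals. By construction, (C4) holds at every time with the same $\Phi$.

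We check that $\xi_t$ solves (C2). For $h\in\mathcal E$, (C4) gives
$$W_j^\epsilon(h,\epsilon\Phi h)=(W_jh,\epsilon\Phi W_jh)+O(\epsilon^2),$$
and likewise for adjoints. So each forward or backward vector $h$ of $\theta_t$ becomes $(h,\epsilon\Phi h)+O(\epsilon^2)$ in $\theta_t^\epsilon$. The components of the gradient of $\langle r,f\rangle$ at $\theta_t^\epsilon$ that correspond to $(a_i,Q_j,b_o,P_j)$ are therefore
$$\epsilon\big(\Phi\nabla_{u_i}\mathcal L,\ \Phi\nabla_{W_j}\mathcal L,\ \Phi\nabla_{v_o}\mathcal L,\ \Phi(\nabla_{W_j}\mathcal L)^*\big)+O(\epsilon^2)=-\epsilon\dot\xi_t+O(\epsilon^2).$$
Differentiating the polynomial identity (C1) in $\xi$ shows that the same components equal $\epsilon(M_t^*\beta,M_t\alpha)+O(\epsilon^3)$. This is (C2).

Split each series at word length $m_0=C'(1+t)^{N+1}$, with $C'$ large. By (B2) and Lemma 3, the shorter words contribute at most $Cm_0^3(1+t)^{1/2}|\xi_0|$. By Lemma 2, the longer words contribute at most $C|\xi_0|$. The fundamental solution $U_t$ of (C2) thus satisfies $\|U_t\|\le C(1+t)^{3N+4}$.

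Finally, $U_t$ is invertible because $H_t$ is bounded and continuous. The operator $J=\operatorname{diag}(I,-I)$ anticommutes with the self-adjoint $H_t$, so $U_t^*JU_t=J$. Hence $U_s^{-1}=JU_s^*J$ has the same norm as $U_s$, and $\xi_t=U_tU_s^{-1}\xi_s$ gives the result. ∎

### C.2 Saddle avoidance

We compare Proposition 4 with a lower bound on growth, obtained by the logarithmic-convexity method of Agmon and Nirenberg (1967). It requires no spectral gap.

**Lemma 5 (Window inequality).** Let $t\ge2$, let $I\subset[t,2t]$ be an interval of length $\tau>0$, and let $s_*\in I$. Then
$$\sqrt{\mathcal L(\theta_{2t})}\le C\Big(\frac{\log t}\tau+\mathcal D\Big),\qquad\mathcal D=\int_I\|M_s-M_{s_*}\|^2\,ds.$$

**Proof.** Write $H=H_{s_*}$ and $E_s=H_s-H$. For a nonzero solution of (C2), put $\hat\xi=\xi/|\xi|$ and $\rho=\langle\hat\xi,H\hat\xi\rangle$. Then
$$\dot\rho=2|(H-\rho)\hat\xi|^2+2\langle(H-\rho)\hat\xi,E_s\hat\xi\rangle\ge-\tfrac12\|E_s\|^2,\qquad\frac{d}{ds}\log|\xi|\ge\rho-\|E_s\|.$$
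The top of the spectrum of $H$ is $\|M_{s_*}\|$. Start at the left endpoint of $I$ with $\rho\ge\|M_{s_*}\|/2$. Integrating and applying Proposition 4 gives
$$\tfrac\tau2\big(\|M_{s_*}\|-\mathcal D\big)-\sqrt{\tau\mathcal D}\le C\log t.$$
Now use $2\sqrt{\mathcal D/\tau}\le\mathcal D+1/\tau$, the bound (C3), and monotonicity of the loss. ∎

**Proof of Theorem 3.** The map $\theta\mapsto M(\theta)$ is Lipschitz on bounded sets. Take $I$ from (B3) with $\tau=t^{1/4}$. Then $\mathcal D\le C\tau^3/t=Ct^{-1/4}$, and Lemma 5 applies. ∎

## D Proofs for the Recurrent Network

### D.1 Gradient identities and a conservation law

Let $\theta=(W,u,v)$ act on any real Hilbert space. We identify $r$ with the polynomial $\sum_kr_k\zeta^k$ and set $r_k=0$ for $k\ge N$. For $j\ge0$, define
$$x_j=\sum_{k\ge0}r_{j+k}W^ku,\qquad z_j=\sum_{k\ge0}r_{j+k}W^{*k}v,\qquad G_j=\sum_{k\ge0}z_{j+k}(W^ku)^*.$$
The gradients in $W,u,v$ are $G_1,z_0,x_0$, and $\langle r,f\rangle=\langle z_0,u\rangle$. Moreover,
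$$G_j=W^*G_{j+1}+vx_j^*=G_{j+1}W^*+z_ju^*.\tag{D1}$$
The polynomials $x=\sum_{p\ge0}x_{p+1}\zeta^p$, $z=\sum_{p\ge0}z_{p+1}\zeta^p$ and $G=\sum_{p\ge0}G_{p+2}\zeta^p$ satisfy
$$(W-\zeta)x=x_0-ru,\qquad(W^*-\zeta)z=z_0-rv,\qquad(W^*-\zeta)G=G_1-vx^*.\tag{D2}$$
Adjoints and inner products of polynomials act on the coefficients, with $\zeta$ a formal variable.

Sorting the terms of (C1) by the number $p$ of steps spent in the probe gives
$$\langle\beta,M\alpha\rangle=\sum_p\Big(r_p\langle b,\omega^pa\rangle+\langle b,\omega^pQx_{p+1}\rangle+\langle Pz_{p+1},\omega^pa\rangle+\langle PG_{p+2},\omega^pQ\rangle_{\rm HS}\Big).$$
Thus $M$ is a fixed bounded linear function of $(r,x,z,G)$.

The operator
$$\mathcal B=WW^*-W^*W+uu^*-vv^*$$
is conserved. Indeed, $-\dot{\mathcal B}$ is the sum of $G_1W^*-W^*G_1+z_0u^*-vx_0^*$ and its adjoint, which vanish by (D1). The operator $\mathcal B$ appears in the norm balancing of Helmke (1993), and its conservation parallels that of layer imbalance (Arora et al., 2018).

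Call $\theta$ *admissible* if $\|\mathcal B\|\le B$ and $|f|\le B$. Since $\Sigma\succ0$, we can fix $B$ so that $\theta^\infty_t$, and $\theta^n_t$ on $\mathcal A_n$, are admissible for all $t$. For admissible $\theta$,
$$|W^*h|^2+|\langle u,h\rangle|^2\le|Wh|^2+|\langle v,h\rangle|^2+B|h|^2,\tag{D3}$$
also for complex vectors $h$. The symmetry $(W,u,v)\mapsto(W^*,v,u)$ preserves $f$ and admissibility, and exchanges $x$ and $z$.

### D.2 Estimates that are uniform in the weights

All parameters below are admissible. Constants in this subsection depend only on $N,B,\Sigma,y$.

**Lemma 6 (Size of the generator).** We have $|x|+|z|+|G|\le C(|r|+g)$. Hence $\|M\|\le C(1+g)$.

**Proof.** For a complex polynomial $p$ of degree less than $N$, put $\|p\|_\theta=|p|+|p(W)u|$ and $Sp=(p-p(0))/\zeta$. We first prove
$$\|Sq\|_\theta\le C\|q\|_\theta\qquad(\deg q<N).\tag{D4}$$

Let $\deg p\le N-2$ and $h=p(W)u$. Pair $h$ with the identity $h=p(0)u+W(Sp)(W)u$. Using (D3) and $|\langle v,h\rangle|\le B|p|$, we obtain
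$$\|p\|_\theta^2\le C_0\big(|p(0)|+\|Sp\|_\theta\big)\big(\|\zeta p\|_\theta+\|p\|_\theta\big).\tag{D5}$$

We may assume that $q$ has degree $m\ge1$. After scaling, write $q=\varphi_1\cdots\varphi_m$ with
$$\varphi_i=(\zeta-\zeta_i)/\lambda_i,\qquad\lambda_i=\max(1,|\zeta_i|),\qquad\lambda_1\ge\dots\ge\lambda_m.$$
By Jensen's formula, $\log|q(\zeta)|$ has mean zero on the unit circle, so $\|q\|_\theta\ge|q|\ge1$. Put $q_i=\varphi_1\cdots\varphi_i$ and $q_0=1$.

Fix $i$, and let $D=m-i+1$ and $\lambda=\lambda_i$. Define the positive numbers
$$n_{-1}=|q_{i-1}(0)|+\|Sq_{i-1}\|_\theta,\qquad n_k=\|\zeta^kq_{i-1}\|_\theta\quad(0\le k\le D).$$
By (D5), $n_k/n_{k-1}\le C_0(n_{k+1}/n_k+1)$ for $0\le k<D$. Expanding $q_{i-1}\prod_{j\ge i}(\zeta-\zeta_j)=q\prod_{j\ge i}\lambda_j$ gives
$$n_D\le\lambda^D\|q\|_\theta+\sum_{0\le k<D}\binom Dk\lambda^{D-k}n_k.$$
Suppose $n_0\ge K\lambda n_{-1}$, for a sufficiently large constant $K$. Then all ratios $n_k/n_{k-1}$ are at least $2^N\lambda$. The last sum is then at most $n_D/2$, so $n_0\le\lambda^{-D}n_D\le2\|q\|_\theta$. In either case,
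$$\|q_{i-1}\|_\theta\le K\lambda_i\big(1+\|Sq_{i-1}\|_\theta\big)+2\|q\|_\theta.$$
Since $Sq_i=\varphi_i(0)Sq_{i-1}+q_{i-1}/\lambda_i$ and $Sq_0=0$, induction on $i$ proves (D4).

Now $x_j=(S^jr)(W)u$ and $\|r\|_\theta\le|r|+g$, so (D4) bounds $x$. Symmetry bounds $z$. For a unit vector $h$, take $q=\langle z,h\rangle$. Then $G_{j+1}^*h=(S^jq)(W)u$ and $\|q\|_\theta\le|z|+g$, which bounds $G$. ∎

**Lemma 7 (Division by $W-\zeta$).** There is $c_0\in(0,1]$ with the following property. If $r\ne0$ and $g\le c_0|r|$, then every vector polynomial $d$ of degree at most $2N$ satisfies
$$|d|+|\langle v,d\rangle|\le C|(W-\zeta)d|.$$
Under the same conditions, $|rG-zx^*|\le C|r|g$.

**Proof.** Normalize $|d|=1$, and put $e=(W-\zeta)d$ and $\eta=|e|+|\langle v,d\rangle|$. Suppose $\eta\le1$. Since $e_j=Wd_j-d_{j-1}$, we have $|Wd_j|\le2$, and (D3) gives $|W^*d_j|\le C$. Hence
$$|d_{j-1}|^2=\langle W^*d_{j-1},d_j\rangle-\langle d_{j-1},e_j\rangle\le C|d_j|+\eta.$$
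Descending from $d_{2N+1}=0$ gives $1\le C\eta^{2^{-2N-1}}$. So $\eta\ge c$ in all cases, that is, $|d|\le C(|e|+|\langle v,d\rangle|)$.

Pairing the second identity of (D2) with $d$ gives $r\langle v,d\rangle=\langle z_0,d\rangle-\langle z,e\rangle$. By (B1) and Lemma 6, $|\langle v,d\rangle|\le C(c_0|d|+|e|)$. For small $c_0$, the two inequalities prove the first assertion.

For the second, (D2) gives $(W^*-\zeta)(rG-zx^*)=rG_1-z_0x^*$, whose norm is at most $C|r|g$. Apply the symmetric form of the first assertion to $(rG-zx^*)h$ for unit vectors $h$. ∎

The next estimate replaces the Lipschitz bound used for Theorem 3. Primes denote quantities evaluated at $\theta'$.

**Proposition 8 (Continuity at small gradients).** Let $\theta,\theta'$ both satisfy the conditions of Lemma 7. Suppose $g,g',\|\theta-\theta'\|\le\delta$, where $0<\delta\le1$. With $\chi=|\langle r,f\rangle|+|\langle r',f'\rangle|$,
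$$\|M-M'\|^2\le C\big(\delta^{1/(2N)}+\chi+|\mathcal L-\mathcal L'|\big).$$

**Proof.** Let $\varrho=\max(|r|,|r'|)\le C$. By Lemma 6, the polynomials $x,z,G,x',z',G'$ have norm at most $C\varrho$.

*Reduction to the residual.* Set $d=r'x-rx'$. By (D2),
$$(W-\zeta)d=r'x_0-rx_0'-rr'(u-u')-r(W-W')x'.$$
Lemma 7 gives
$$|d|+|\langle v,d\rangle|\le C\varrho\delta.\tag{D6}$$
For this step we may assume $|r'|=\varrho$. From $r'(x-x')=d+(r-r')x'$ and (B1), we get $|x-x'|\le C(\delta+|r-r'|)$. The same holds for $z-z'$ by symmetry. It holds for $G-G'$ by Lemma 7 and the identity
$$r'(G-G')=(r'-r)G+(rG-zx^*)-(r'G'-z'x'^*)+(z-z')x^*+z'(x-x')^*.$$
Therefore $\|M-M'\|\le C(\delta+|r-r'|)$.

*Control of the residual.* Let $\hat f=\sum_{k<N}f_k\zeta^{-k-1}$ and $\nu=\langle v,x\rangle=\langle z,u\rangle$. Then
$$r\hat f=\nu+\rho,\qquad\rho=\langle r,f\rangle\zeta^{-1}+O(\zeta^{-2}),\tag{D7}$$
where $\rho$ is a polynomial in $\zeta^{-1}$ with bounded coefficients. Hence
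$$rr'(\hat f-\hat f')=(r'\nu-r\nu')+r'\rho-r\rho'.$$
The polynomial $r'\nu-r\nu'=\langle v,d\rangle+r\langle v-v',x'\rangle$ has degree at most $2N-3$. By (D6), its norm is at most $C\varrho\delta$.

Put $R=\delta^{-1/(2N)}$ and $|p|_R=\sum_k|p_k|R^k$. By rescaling $\zeta$, (B1) holds for this norm on Laurent polynomials, uniformly in $R$. The conclusion of this step is symmetric, so assume $|r|_R\le|r'|_R$. Then $\varrho\le|r'|_R$, and dividing by $|r'|_R$ gives
$$|r(\hat f-\hat f')|_R\le C\big(\delta R^{2N-3}+\chi R^{-1}+R^{-2}\big).$$
The coefficient of $\zeta^{-1}$ in $r(\hat f-\hat f')$ is $\langle r,f-f'\rangle$. It is therefore at most $C(\delta^{1/(2N)}+\chi)$ in absolute value. Finally,
$$\tfrac12(f-f')^\top\Sigma(f-f')=\mathcal L'-\mathcal L+\langle r,f-f'\rangle,$$
which bounds $|r-r'|^2$ as required. ∎

Since $|\langle r,f\rangle|\le|u|g$, making $\chi$ polynomially small requires a better bound on $u$ than (B2).

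**Lemma 9 (Size of the input vector).** Suppose $r\ne0$, $g\le|r|$, and $\|W\|,|u|\le\ell$ with $\ell\ge1$. Then $|u|\le C\ell^{1-1/N}$.

**Proof.** Write $(\tilde W,\tilde u,\tilde v)=\theta/\ell$ and $\mu=|\tilde u|\le1$. Suppose $\mu^N\ge K/\ell$ for a large $K$. We show that Gram–Schmidt applied to $\tilde u,\tilde W\tilde u,\dots$ produces orthonormal vectors
$$e_j=p_j(\tilde W)\tilde u,\qquad\deg p_j=j,\qquad|p_j|\le C\mu^{-j-1}\qquad(0\le j<N),$$
with $C$ independent of $K$.

This is clear for $j=0$. Assume it for all $j\le k$, where $k\le N-2$. For these $j$,
$$|\langle\tilde v,e_j\rangle|\le B\ell^{-2}|p_j|\le C\mu/K,$$
and also $\ell^{-1}\le\mu/K$. Let $\Pi$ project onto the span of $e_0,\dots,e_k$, and let $a=|(I-\Pi)\tilde We_k|$. Then
$$\sum_{j\le k}|\tilde We_j|^2=\|\Pi\tilde W\Pi\|_{\rm HS}^2+a^2\le\sum_{j\le k}|\tilde W^*e_j|^2+a^2.$$
Sum (D3) over $h=e_0,\dots,e_k$ and divide by $\ell^2$. This gives $\mu^2\le a^2+C\mu^2/K^2$, so $a\ge\mu/2$ for large $K$. Since $\|\tilde W\|\le1$, the next Gram–Schmidt step has $|p_{k+1}|\le2N\mu^{-1}\max_{j\le k}|p_j|$. This completes the induction.

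Expand $r(\ell\zeta)=\sum_jc_jp_j(\zeta)$. Orthonormality gives $(\sum_jc_j^2)^{1/2}=|x_0|/\ell\le|r|/\ell$. Hence
$$|r|\le|r(\ell\,\cdot)|\le C\mu^{-N}|r|/\ell\le C|r|/K,$$
which is impossible for large $K$. ∎

### D.3 Convergence for every target

**Proof of Theorem 1.** We work with $\theta_t^\infty$ and large $t$. Put $\tau=t^{1/(9N)}$. We will show that $\sqrt{\mathcal L(\theta_{2t})}\le C\tau^{-1}\log t$. We may assume $\mathcal L(\theta_{2t})\ge\tau^{-2}$, so that $|r|\ge c/\tau$ on $[t,2t]$.

Take $I$ from (B3), and let $\delta=C\tau t^{-1/2}$ be the bound there on the diameter. Call $s\in I$ *good* if $g(\theta_s)\le\delta$. By Markov's inequality, the other times have measure at most $C/\tau$. Fix a good time $s_*$.

At good times $g\le c_0|r|$, because $\delta\tau\to0$. Lemma 9 with $\ell=C\sqrt t$ then gives
$$|\langle r,f\rangle|\le|u|g\le C\tau t^{-1/(2N)}.$$
The loss varies by at most $C\tau/t$ on $I$. By Proposition 8, the good times contribute to $\mathcal D$ at most
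$$C\tau\big(\tau^{1/(2N)}t^{-1/(4N)}+\tau t^{-1/(2N)}+\tau/t\big)\le C/\tau,$$
where we used $t^{1/(4N)}=\tau^{9/4}$ and $N\ge2$. By Lemma 6, the other times contribute at most $C/\tau+C\int_Ig^2\le C/\tau$.

Lemma 5 now gives the desired bound. Since $2/9>1/5$, we obtain $\mathcal L(\theta_t^\infty)\le Ct^{-1/(5N)}$. For gradient descent, choose $t$ with $\mathcal L(\theta_t^\infty)\le\varepsilon/3$ and apply Lemma 1 with $m$ large. ∎

### D.4 Exponential convergence for almost every target

**Lemma 10 (Gradient bound near the target).** Under the determinant condition of Theorem 2, there is $c_1>0$ such that every admissible $\theta$ with $\mathcal L\le c_1$ satisfies $(1+|u|)g\ge c_1|r|$.

**Proof.** Otherwise there is a sequence of admissible parameters with $r\ne0$, $f\to y$ and $(1+|u|)g/|r|\to0$. Divide $r$, and all quantities linear in it, by $|r|$. By Lemma 6, $x,z,G$ are then bounded.

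Their coefficients live on the span of $W^ku$ and $W^{*k}v$ for $k<N$, which we embed isometrically in $\mathbb R^{2N}$. Pass to a convergent subsequence and keep the same letters for the limits. We have $|r|=1$ and $\langle r,y\rangle=0$. Lemma 7 and the first two identities of (D2) give, respectively,
$$rG=zx^*,\qquad r(\zeta')\nu(\zeta)-r(\zeta)\nu(\zeta')=(\zeta'-\zeta)\langle z(\zeta'),x(\zeta)\rangle.$$

Consider a complex root of $r$ of multiplicity $k$. By the first identity, $x$ or $z$ vanishes there to order at least $k/2$. In the second identity, fix the other variable at a point where $r\ne0$. This shows that $\nu$ also vanishes there to order at least $k/2$. Hence the denominator $q$ of $\nu/r$ in lowest terms has degree $m\le\frac12\deg r$.

Since $\langle r,y\rangle=0$, (D7) shows that $q\hat y$ is a polynomial plus $O(\zeta^{m-\deg r-2})$ at infinity. Its coefficients of $\zeta^{-1},\dots,\zeta^{-m-1}$ therefore vanish:
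$$\sum_{j=0}^mq_jy_{i+j}=0\qquad(0\le i\le m).$$
As $2m<N$, this contradicts the determinant condition. ∎

**Proof of Theorem 2.** By Theorem 1 and Lemma 1, there is a fixed $t_0$ such that $\mathcal A_n$ holds and $\mathcal L(\theta^n_{t_0})\le c_1$ with probability tending to one. On this event, $|u(t_0)|\le C$ by (B2). For $t\ge t_0$ with $\mathcal L>0$, Lemma 10 gives
$$-\frac d{dt}\sqrt{\mathcal L}=\frac{g^2}{2\sqrt{\mathcal L}}\ge\frac{c\,g}{1+|u|}\ge c\,\frac d{dt}\log(1+|u|)$$
almost everywhere. Integrating bounds $|u|$ uniformly in $t$ and $n$. Lemma 10 then gives $\dot{\mathcal L}=-g^2\le-c\mathcal L$, so the loss decays exponentially. The same display gives $\int_{t_0}^\infty g\,dt<\infty$, so the parameters converge. ∎
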